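# The Optimal Universality Gap of Binary Polar Codes as a Function of the Kernel Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider polar codes that must work under successive cancellation on all binary-input memoryless output-symmetric (BMS) channels of a given capacity $c\in(0,1)$. We determine the order of their smallest possible rate loss, in the limit of large blocklength, for binary linear kernels of size at most $\ell$. If the kernel may change from level to level, this loss is $\Theta(1/\ell)$ for every $c$, and two kernels suffice. If one kernel is used at all levels, it is $\Theta(1/\ell)$ for almost every $c$ and every rational $c$, and it is within a polylogarithmic factor of $1/\ell$ for every $c$. A uniformly random kernel loses $\Omega(\ell^{-1/2})$ with high probability. We also show that one kernel can lose only $O(\ell^{-3/5}\log^3\ell)$ at all capacities simultaneously. The loss equals the capacity gap of the least degraded channels of the polarized families, and the same bounds hold for the least upgraded channels.

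## I. Introduction

A polar code designed for one channel works on every upgraded channel. With this in mind, Liu, Hassani and Urbanke [1] computed the least degraded and the least upgraded channel of the family $\{\mathrm{BMS}(c)\}$ of BMS channels of capacity $c$. At $c=1/2$ their capacities miss $c$ by about $0.18$ and $0.12$. They proposed to reduce the loss by polarizing the family first and taking least degraded channels afterwards.

For Arıkan's kernel [2] some loss remains after any number of steps. Hassani, Korada and Urbanke [3] showed that the best rate at $c=1/2$ lies between $0.404$ and $0.482$, and they raised the question whether the $\ell\times\ell$ kernels of [4] can increase it.

We determine how much larger kernels can help. Throughout, kernels are binary and linear, decoding is by successive cancellation (SC), the receiver knows the channel, and the blocklength tends to infinity with $\ell$ and $c\in(0,1)$ fixed.

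- No choice of kernels is universal. Kernels of size at most $\ell$ lose at least $a(c)/\ell$, where $a(c)>0$ (Theorem 5).
- This order is attained for every $c$ by two kernels, used in an order that depends on $c$. A single kernel attains it for almost every $c$, and one of the two attains it for each rational $c$. For every $c$, some single kernel loses $O(\log^8\ell/\ell)$ (Theorem 12).
- One kernel, with one ordering of the indices, loses $O(\ell^{-3/5}\log^3\ell)$ uniformly in $c$ (Theorem 13).

One might expect the answer to be $\ell^{-1/2}$, because channels of equal capacity can have different dispersions. Random kernels do lose that much (Theorem 14). The kernels that avoid this loss are small matrices over the ring $\mathbb F_2[z]/(z^m)$. We prove their existence by a random choice and make no claim about their decoding cost as a function of $\ell$.

The closest earlier works are those of Şaşoğlu and Wang [5] and of Hassani and Urbanke [6]. They achieve the compound capacity by leaving the standard recursion, either combining unequal channels or adding outer codes. Their finite transforms suggest that the loss should vanish as $\ell\to\infty$, but they do not determine its order or give a converse for general kernels. In particular, the entropy map $h\mapsto(\min\{2h,1\},\max\{2h-1,0\})$ and the idea of iterating it are due to [5], where the map arises as a limit. We realize this map, at each $h\ne1/2$, with an error that stays *bounded* when summed over all $\ell$ indices. Large kernels have also been used to improve the scaling exponent [7]–[9], with an information set that depends on the channel.

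Several tools are borrowed. Random Toeplitz parity-check matrices were analyzed through their weight distributions by Sukhavasi and Hassibi [10]. Our passage from weight distributions to error bounds follows Shulman and Feder [11], and its dual version is the usual leftover hashing argument. The converse makes quantitative the fact that the BSC is least capable in $\{\mathrm{BMS}(c)\}$ [12]. Its use of the Efron–Stein inequality on extrinsic estimates is in the spirit of Reeves and Pfister [13].

### A. Channel Model

Logarithms are to base 2. For a BMS channel $W$ with uniform input $X\in\mathbb F_2$ and output $Y$, let $D=\mathbb E[(-1)^X\mid Y]$. With $h_2$ the binary entropy function, put
$$\mathsf h(x)=h_2\Big(\frac{1-x}2\Big)=1-\sum_{r\ge1}\gamma_rx^{2r},\qquad \gamma_r=\frac1{2r(2r-1)\ln2},\qquad\sum_r\gamma_r=1.\tag{1}$$
The entropy, capacity and Bhattacharyya parameter are $\mathrm H(W)=\mathbb E\,\mathsf h(D)$, $\mathrm C(W)=1-\mathrm H(W)$ and $\mathfrak B(W)=\mathbb E\sqrt{1-D^2}$. With $\beta=\mathbb E|D|$ we have the standard bounds
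$$\mathfrak B^2\le\mathrm H\le\mathfrak B,\qquad \mathrm C\le\beta\le\sqrt{2\mathrm C}.\tag{2}$$
The channel $W$ is degraded with respect to the BEC of capacity $\beta$ and upgraded with respect to the BSC with $|D|=\beta$ [14]. Erasing the output at random degrades $W$ to any larger entropy. Revealing the input at random upgrades it to any smaller entropy.

### B. Kernels

A *kernel* of size $\ell$ is an invertible binary $\ell\times\ell$ matrix $M$. Send a uniform $X\in\mathbb F_2^\ell$ through $\ell$ copies of $W$ and put $U=MX$, so that $M^{-1}$ is the encoding map. Write $U^k=(U_1,\dots,U_k)$. The synthetic channel $W^{(i)}:U_i\to(Y,U^{i-1})$ is again BMS. The map $W\mapsto W^{(i)}$ preserves degradation, and $\sum_i\mathrm H(W^{(i)})=\ell\,\mathrm H(W)$.

Let $\mathcal C_k$ be the code of all $x$ for which the first $k$ entries of $Mx$ vanish. As in [4], $M$ is *polarizing* if some $\mathcal C_k$ is not spanned by unit vectors. Otherwise every $W^{(i)}$ is equivalent to $W$. For a polarizing kernel, let $k_0$ be the first such $k$. Then $U^{k_0-1}$ reveals exactly $k_0-1$ coordinates of $X$, and $U_{k_0}$ reveals the sum of $w_0\ge2$ of the others.

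### C. The Two Gaps

Let $\mathbf M=(M_0,M_1,\dots)$ be a sequence of polarizing kernels of size at most $\ell$. For a path $s=(s_0,\dots,s_{n-1})$, the channel $W^s$ is obtained by taking synthetic channel $s_k$ of $M_k$ at level $k$. Paths are chosen uniformly at random.

Consider the family $\{W^s:\mathrm C(W)=c\}$. Let $\mathrm C^*(s)$ be the supremum of the capacities of BMS channels degraded with respect to all its members. Let $\mathrm C_*(s)$ be the infimum of the capacities of those upgraded with respect to all its members. Extending the notation of [1], define
$$d^{\rm gap}=c-\lim_n\mathbb E\,\mathrm C^*(s),\qquad u^{\rm gap}=\lim_n\mathbb E\,\mathrm C_*(s)-c,$$
and $\operatorname{gap}(\mathbf M,c)=\max\{d^{\rm gap},u^{\rm gap}\}$. We write $\operatorname{gap}(M,c)$ when all levels use $M$. Finally, let $\underline I_n$ and $\overline I_n$ be the infimum and the supremum of $\mathrm C(W^s)$ over $\{\mathrm{BMS}(c)\}$.

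**Lemma 1.** The limits above exist, $\mathbb E\underline I_n$ decreases to $c-d^{\rm gap}$, and $\mathbb E\overline I_n$ increases to $c+u^{\rm gap}$. Moreover, $c-d^{\rm gap}$ is the supremum of the rates of polar codes built from $\mathbf M$ whose SC block error probability tends to zero uniformly over $\{\mathrm{BMS}(c)\}$.

The proof is in the Appendix.

## II. A Lower Bound for Every Kernel

Fix $c\in(0,1)$ and a polarizing kernel $M$ of size $\ell$. In this section BEC and BSC denote the two channels of capacity $c$, and $\beta\in(0,1)$ is the value of $|D|$ for the BSC. Define
$$g_k=H(X\mid U^k,Y_{\rm BSC})-H(X\mid U^k,Y_{\rm BEC}).$$
The chain rule gives $\sum_{i\le k}\mathrm C(\mathrm{BEC}^{(i)})+\sum_{i>k}\mathrm C(\mathrm{BSC}^{(i)})=\ell c-g_k$. Exchanging the two channels gives $\ell c+g_k$. By Lemma 1 with $n=1$, every sequence that starts with $M$ satisfies
$$\min\{d^{\rm gap},u^{\rm gap}\}\ge g_k/\ell\quad\text{for all }k.\tag{3}$$
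We must therefore bound some $g_k$ from below by a constant that does not depend on $M$ or $\ell$.

Observe each position independently through the BSC with probability $\theta$, and through the BEC otherwise. Put $\xi_i=(-1)^{X_i}$. Encode the outputs as $Y_i\in\{0,\pm\beta,\pm1\}$, so that the likelihood is proportional to $1+\xi_iY_i$. For fixed $k$, the extrinsic estimate of $\xi_i$ is
$$D_i=\mathbb E[\xi_i\mid U^k,(Y_r)_{r\ne i}].$$
For a pair $i\ne j$, let $\mathcal F=(U^k,(Y_r)_{r\ne i,j})$. Let $m_i,m_j$ be the means of $\xi_i,\xi_j$ given $\mathcal F$, and let $\nu$ be their conditional covariance. Set
$$J_{ij}=\frac{\nu^2}{1-m_j^2},\qquad\omega=\Big(\frac{1-\beta}{1+\beta}\Big)^2,$$
with $J_{ij}=0$ if $|m_j|=1$.

**Lemma 2.** Whichever channel is used at position $j$,
$$\mathbb E[D_i^2\mid\mathcal F]-m_i^2=\mathbb E[(D_i-m_i)^2\mid\mathcal F]\le J_{ij}.\tag{4}$$
If the BSC is used at position $i$, then
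$$\mathbb E[D_j^2\mid\mathcal F]\ge m_j^2+\beta^2\nu^2,\qquad1-D_j^2\ge\omega(1-m_j^2),\tag{5}$$
$$J_{ij}\le\frac4{\omega\beta^2}\,\mathbb E[D_j^2(1-D_j^2)\mid\mathcal F].\tag{6}$$

*Proof.* Since $\xi_j$ is binary, $\mathbb E[\xi_i\mid\mathcal F,\xi_j]$ is affine in $\xi_j$, and its variance given $\mathcal F$ is $J_{ij}$. Its conditional expectation given $(\mathcal F,Y_j)$ is $D_i$. This proves (4).

If the BSC is used at $i$, then given $\mathcal F$ the output $y=\pm\beta$ has probability $(1+m_iy)/2$, and $D_j-m_j=\nu y/(1+m_iy)$. Hence $D_j$ has conditional variance $\beta^2\nu^2/(1-\beta^2m_i^2)$. Also, Bayes' rule gives $1\pm D_j\ge\frac{1-\beta}{1+\beta}(1\pm m_j)$. These two facts prove (5).

By (5), the conditional expectation in (6) is at least $\omega(1-m_j^2)(m_j^2+\beta^2\nu^2)$. Note that $|\nu|\le\mathbb E[\,|\xi_j-m_j|\mid\mathcal F]=1-m_j^2$. If $m_j^2\ge1/2$, then $J_{ij}\le1-m_j^2\le2(1-m_j^2)m_j^2$. Otherwise $J_{ij}\le4(1-m_j^2)\nu^2$. In both cases (6) follows. ∎

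Let $q_{i,k}$ be the value of $\mathbb ED_i^2$ at $\theta=1$.

**Lemma 3.** There is a constant $K_c$, depending only on $c$, such that $q_{i,k}(1-q_{i,k})\le K_c\,g_k$ for all $i$ and $k$.

*Proof.* Fix $k$ and put $S(\theta)=\sum_j\mathbb E[D_j^2(1-D_j^2)]$. In the decomposition
$$H(X\mid U^k,Y)=H(X_j\mid U^k,Y)+H(X\mid X_j,U^k,Y),$$
the last term does not depend on the channel at $j$. The first term is $(1-c)\mathbb E\,\mathsf h(D_j)$ for the BEC and $\mathbb E[\mathsf h(D_j)+\mathsf h(\beta)-\mathsf h(\beta D_j)]$ for the BSC. Thus the derivative of $H(X\mid U^k,Y)$ in $\theta$ is $\sum_j\mathbb E\,\phi(D_j)$, where $\phi(x)=c\,\mathsf h(x)+\mathsf h(\beta)-\mathsf h(\beta x)$. Using (1) and $c=\sum_r\gamma_r\beta^{2r}$, we find
$$\phi(x)=\sum_r\gamma_r(\beta^{2r}-c)x^{2r}=\sum_{r<r'}\gamma_r\gamma_{r'}(\beta^{2r}-\beta^{2r'})(x^{2r}-x^{2r'}).$$
All terms of the last sum are nonnegative. Keeping $(r,r')=(1,2)$ gives
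$$g_k\ge\gamma_1\gamma_2\beta^2(1-\beta^2)\int_0^1S(\theta)\,d\theta.\tag{7}$$

Now fix $i$, let $q(\theta)=\mathbb ED_i^2$, and take $\theta\ge1/2$. Position $i$ uses the BSC with probability at least $1/2$. So (6) gives $\sum_{j\ne i}\mathbb EJ_{ij}\le K_1S$, with $K_1=8/(\omega\beta^2)$. By (4), switching the channel at $j$ changes $\mathbb ED_i^2$ by at most $\mathbb EJ_{ij}$. Therefore $|q'|\le K_1S$.

Given $U^k$, the possible inputs are $X+v$ with $v\in\mathcal C_k$. Position $r$ contributes the factor $1+(-1)^{v_r}\xi_rY_r$ to the likelihood of $X+v$. Hence $D_i^2$ is a function of the independent variables $\xi_rY_r$, $r\ne i$. For the pair $(i,j)$, $m_i^2$ is a function of the same variables without the $j$th.

The Efron–Stein inequality [15] states that $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F$ is a function of independent variables and $F_j$ does not depend on the $j$th. Together with (4) and $|D_i^2-m_i^2|\le2|D_i-m_i|$, it gives $\operatorname{Var}(D_i^2)\le4K_1S$. Consequently $f=q(1-q)$ satisfies
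$$f=\mathbb E[D_i^2(1-D_i^2)]+\operatorname{Var}(D_i^2)\le(1+4K_1)S,\qquad|f'|\le K_1S.$$
It follows that
$$f(1)\le2\int_{1/2}^1f+\int_{1/2}^1|f'|\le(2+9K_1)\int_0^1S,$$
and (7) completes the proof. ∎

It remains to find one extrinsic estimate that is neither almost useless nor almost perfect.

**Lemma 4.** There is a $\delta>0$, depending only on $c$, such that $\delta<q_{i,k}<1-\delta$ for some $i$ and $k$.

*Proof.* Choose $\delta<1-\beta^2$ with $\delta/\omega+2\sqrt\delta/\beta<1/2$, and suppose the claim fails. Consider the $\ell-k_0+1$ coordinates not revealed by $U^{k_0-1}$. For each of them, $q_{i,k_0}$ is $0$ or $\beta^{2(w_0-1)}$. This is less than $1-\delta$, and hence at most $\delta$. On the other hand $q_{i,\ell}=1$, and only $\ell-k_0$ steps remain. So there are $i\ne j$ and $k$ with
$$q_{i,k},\,q_{j,k}\le\delta,\qquad q_{i,k+1},\,q_{j,k+1}\ge1-\delta.$$

Take $\theta=1$ and define $\mathcal F$ with this $k$. By (5), each of $\mathbb Em_i^2$, $\mathbb Em_j^2$ and $\beta^2\mathbb E\nu^2$ is at most $\delta$. The probability of correctly guessing $(\xi_i,\xi_j)$ from $\mathcal F$ is therefore at most
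$$\tfrac14\,\mathbb E\big[1+|m_i|+|m_j|+|\nu+m_im_j|\big]\le\tfrac14+\sqrt\delta/\beta.$$
The additional bit $U_{k+1}$ can at most double this probability.

However, the second inequality in (5), applied at $k+1$, shows that each of $\xi_i,\xi_j$ can be guessed from $(\mathcal F,U_{k+1})$ with error probability at most $\delta/(2\omega)$. Thus $1-\delta/\omega\le1/2+2\sqrt\delta/\beta$, contrary to the choice of $\delta$. ∎

**Theorem 5.** For every $c\in(0,1)$ there is an $a(c)>0$ such that, for every $\ell$, every sequence of polarizing kernels of size at most $\ell$ satisfies
$$d^{\rm gap}\ge a(c)/\ell,\qquad u^{\rm gap}\ge a(c)/\ell.$$

*Proof.* Apply Lemmas 3 and 4 to the first kernel and use (3). We may take $a(c)=\delta(1-\delta)/K_c$. ∎

## III. Toeplitz Kernels

From now on $K$ and $\kappa$ denote positive absolute constants, whose values may change from line to line. We write $h=\mathrm H(W)$ and $\mu=\mu(h)=\min\{h,1-h\}$.

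Let $b\ge2$ and $R_t=\mathbb F_2[z]/(z^t)$. Identify $R_t^b$ with $\mathbb F_2^{bt}$ through the coefficients, and let $|v|$ denote Hamming weight. Let $A$ be an invertible $b\times b$ matrix over $\mathbb F_2[[z]]$. Define the kernel $M_{b,m}$, of size $bm$, by
$$x\mapsto Ax\bmod z^m,\qquad x\in R_m^b.$$
Its output bit $(j,t)$, for $1\le j\le b$ and $1\le t\le m$, is the coefficient of $z^{t-1}$ in entry $j$. The bits are ordered lexicographically, so an entire entry is decoded before the next one starts. As a binary matrix, $M_{b,m}$ is a $b\times b$ array of lower triangular Toeplitz blocks.

We will compare $\mathrm H(W^{(j,t)})$ with the ideal value
$$\tau_j(h)=\min\{j,bh\}-\min\{j-1,bh\},$$
which depends on $W$ only through its entropy.

Let $X$ be a vector of $b$ power series with independent uniform coefficients, each observed through $W$, and let $U=AX$. Write $[t]$ for reduction modulo $z^t$, and $U_{\le j}$ for the first $j$ entries of $U$. If $X=X[r]+z^rX'$, then $U=AX[r]+z^rAX'$. Thus conditioning on $X[r]$ leaves an independent copy of the same model, shifted by $r$. We call this the *shift property*.

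For $0\le j\le b$ and $t\ge1$, define
$$\alpha_j(t)=H(U_{\le j}[t]\mid U_{\le j}[t-1],Y),\qquad\varepsilon_j(t)=\min\{j,bh\}-\alpha_j(t).$$
The shift property gives $H(X[1],U_{\le j}[t]\mid Y)=bh+H(U_{\le j}[t-1]\mid Y)$. Therefore $\varepsilon_j(t)$ is the smaller of the two nonnegative numbers
$$\rho=bh-\alpha_j(t)=H(X[1]\mid U_{\le j}[t],Y),\qquad\sigma=j-\alpha_j(t).$$
Conditioning on $X[t-1]$ shows that $\alpha_j(t)\ge\alpha_j(1)\ge bh-(b-j)$. Hence
$$0\le\varepsilon_j(t)\le b\mu,\qquad\varepsilon_0(t)=\varepsilon_b(t)=0.\tag{8}$$

**Lemma 6.** The synthetic channels of $M_{b,m}$ satisfy
$$-\varepsilon_j(t)\le\mathrm H(W^{(j,t)})-\tau_j(h)\le\varepsilon_{j-1}(m+1-t).$$

*Proof.* Let $F(r,t)=H(U_{\le j-1}[r],U_j[t]\mid Y)$, so that $\mathrm H(W^{(j,t)})=F(m,t)-F(m,t-1)$. By the shift property,
$$F(m,t)-F(m-1,t-1)=bh-H(X[1]\mid U_{\le j-1}[m],U_j[t],Y),$$
which lies between $\alpha_j(t)$ and $bh$. Next, $F(m,t-1)-F(m-1,t-1)$ is a conditional entropy of $j-1$ bits. It is at most $j-1$, and conditioning on $X[t-1]$ shows that it is at least $\alpha_{j-1}(m+1-t)$. Subtracting gives
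$$\alpha_j(t)-(j-1)\le\mathrm H(W^{(j,t)})\le bh-\alpha_{j-1}(m+1-t).$$
The left inequality is the claimed lower bound if $bh\ge j-1$. Otherwise $\tau_j=0$ and that bound is trivial. The right inequality is the claimed upper bound if $bh\le j$. Otherwise $\tau_j=1$ and that bound is trivial. ∎

We now choose $A$. Call a vector over $R_t$ *primitive* if it is nonzero modulo $z$. For $1\le j<b$, let
$$S_{j,t}=\{v\in R_t^b\text{ primitive}:(Av)_{\le j}=0\},$$
$$T_{j,t}=\{A^{\mathsf T}\lambda:\lambda\in R_t^b\text{ primitive},\ \lambda_{j+1}=\dots=\lambda_b=0\}.$$

**Lemma 7.** For each $b\ge2$ there is an $A$ with the following property. For all $1\le j<b$, $t\ge1$ and $1\le w\le n=bt$, the numbers of vectors of weight $w$ in $S_{j,t}$ and in $T_{j,t}$ are at most, respectively,
$$n^4\binom nw2^{-jt}\qquad\text{and}\qquad n^4\binom nw2^{jt-n}.$$

*Proof.* Choose the constant term of $A$ uniformly in $GL_b(\mathbb F_2)$, and all other coefficients independently and uniformly. Then $A\bmod z^t$ is uniform on $GL_b(R_t)$. This group acts transitively on the primitive vectors, since each of them is a column of an invertible matrix. There are at least $2^{n-1}$ primitive vectors. So a given vector lies in $S_{j,t}$ with probability at most $2\cdot2^{-jt}$, and in $T_{j,t}$ with probability at most $2\cdot2^{jt-n}$.

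By Markov's inequality, each required bound fails with probability at most $2/n^4$. The total failure probability is at most $4(b-1)\sum_{t\ge1}(bt)^{-3}<1$. ∎

Fix such an $A$ for each $b$.

**Lemma 8.** For every BMS channel of entropy $h$, all $1\le j<b$ and all $t\ge1$, with $n=bt$:

1. $\varepsilon_j(t)\le Kn^3e^{-\kappa n(h-j/b)^2}$;
2. $\varepsilon_j(t)\le Kb\sqrt{(\log n)/n}$;
3. if $\mu\le1/(32b^2)$, then $\varepsilon_j(t)\le n^72^{-t/2}\mu$.

*Proof.* Work modulo $z^t$, and drop the subscripts of $S$ and $T$. Let $p$ be the posterior distribution of $X$ given $Y$.

*Part 1.* Put $\eta=|h-j/b|$. By (8) we may assume $\eta>0$. The variable $\iota=-\log p(X)$ is a sum of $n$ independent nonnegative terms of mean $h$, each of which exceeds $r$ with probability at most $2^{1-r}$. Bernstein's inequality [15] gives, uniformly in the channel,
$$\Pr(|\iota-nh|>n\eta/2)\le2e^{-\kappa n\eta^2}.\tag{9}$$

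Suppose first that $h<j/b$. The list $\mathcal L=\{x:p(x)\ge2^{-n(h+\eta/2)}\}$ has at most $2^{n(h+\eta/2)}$ elements. Estimate $X[1]$ from any element of $\mathcal L$ consistent with $U_{\le j}[t]$. An error requires that $X\notin\mathcal L$, or that $X+v\in\mathcal L$ for some $v\in S$. The channel uses are exchangeable, so $\Pr(X+v\in\mathcal L)$ depends only on $|v|$. Lemma 7 therefore gives
$$\sum_{v\in S}\Pr(X+v\in\mathcal L)\le n^42^{-jt}\,\mathbb E|\mathcal L|\le n^42^{-n\eta/2}.$$
With (9), the error probability is $P\le Kn^4e^{-\kappa n\eta^2}$. Fano's inequality yields $\rho\le h_2(P)+bP\le(b+2)\sqrt P$, as required.

Suppose next that $h>j/b$. Obtain $\tilde p$ from $p$ by setting to zero all values above $2^{-n(h-\eta/2)}$. Let $\langle v,x\rangle$ be the coefficient of $z^{t-1}$ in $v^{\mathsf T}x$, which is a sum of $|v|$ coordinates of $x$. Put $\hat p(v)=\sum_x\tilde p(x)(-1)^{\langle v,x\rangle}$.

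Let $Q$ and $\tilde Q$ be the images of $p$ and $\tilde p$ under $x\mapsto(Ax)_{\le j}$. Let $\Pi$ average a function on $R_t^j$ over the $j$ coefficients of $z^{t-1}$. The character indexed by $\lambda$ depends on these coefficients exactly when $\lambda$ is primitive. The Cauchy–Schwarz inequality and Parseval's identity therefore give
$$\|\tilde Q-\Pi\tilde Q\|_1^2\le\sum_{v\in T}\hat p(v)^2.$$
Again $\mathbb E\,\hat p(v)^2$ depends only on $|v|$. By Lemma 7 and Parseval's identity,
$$\mathbb E\sum_{v\in T}\hat p(v)^2\le n^42^{jt}\,\mathbb E\sum_x\tilde p(x)^2\le n^42^{-n\eta/2}.$$
Moreover $\|Q-\Pi Q\|_1\le2\|p-\tilde p\|_1+\|\tilde Q-\Pi\tilde Q\|_1$, and (9) bounds $\mathbb E\|p-\tilde p\|_1$. Hence $P'=\frac12\mathbb E\|Q-\Pi Q\|_1\le Kn^2e^{-\kappa n\eta^2}$.

The number $P'$ is the average total variation distance from uniform of the $j$ top coefficients, given $U_{\le j}[t-1]$ and $Y$. Maximal coupling, Fano's inequality and concavity give $\sigma\le h_2(P')+bP'\le(b+2)\sqrt{P'}$.

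*Part 2.* Let $\delta$ be a sufficiently large constant multiple of $\sqrt{(\log n)/n}$. Then Part 1 gives $\varepsilon_j(t)\le K/n$ whenever $|h-j/b|\ge\delta$. In the remaining case, upgrade $W$ to entropy $\max\{h-2\delta,0\}$. The new channel has $\varepsilon_j(t)\le K/n$. Upgrading does not increase $\alpha_j(t)$, and it lowers $\min\{j,bh\}$ by at most $2b\delta$. So the original channel has $\varepsilon_j(t)\le2b\delta+K/n$.

*Part 3.* Let $\zeta=\sqrt{2\mu}\le1/(4b)$. If $\mu=h$, then $\log(1+x)\le2\sqrt x$ and (2) give
$$\rho\le\mathbb E\log\Big(1+\sum_{v\in S}\frac{p(X+v)}{p(X)}\Big)\le2\sum_{v\in S}\mathfrak B(W)^{|v|}\le b\sum_{v\in S}\zeta^{|v|}.$$
If $\mu=1-h$, upgrade $W$ to the BEC of capacity $\zeta$, which does not decrease $\sigma$. On the BEC, the $j$ top coefficients are conditionally uniform unless some $\langle v,\cdot\rangle$ with $v\in T$ involves only unerased positions. Hence $\sigma\le b\sum_{v\in T}\zeta^{|v|}$.

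In both cases the relevant set has at most $n^4\binom nw2^{-t}$ vectors of weight $w$. If it contains a vector of weight one, then $n^52^{-t}\ge1$ and the claim follows from (8). Otherwise
$$\varepsilon_j(t)\le bn^42^{-t}\sum_{w\ge2}\binom nw\zeta^w\le bn^62^{-t}e^{t/4}\mu\le n^72^{-t/2}\mu.\qquad∎$$

For an index $i=(j,t)$, write $\tau_i=\tau_j$ and define
$$e_i(h)=\sup_{\mathrm H(W)=h}|\mathrm H(W^{(i)})-\tau_i(h)|,\qquad\Delta(h)=\sum_ie_i(h).$$
The supremum is taken separately at each index. We call $1/b,\dots,(b-1)/b$ the *thresholds*, and write $\eta_b(h)$ for the distance from $h$ to the nearest one.

**Corollary 9.** Let $\ell=bm$. For $M_{b,m}$ we have $\Delta(h)\le2\sum_{j=1}^{b-1}E_j$, where, with $\eta=|h-j/b|$,
$$E_j\le K\min\Big\{\frac{\log(2/\eta)}\eta,\ \sqrt{\ell\log\ell}\Big\},\tag{10}$$
$$E_j\le Kb\mu\log b\quad\text{if }\mu\le1/(32b^2).\tag{11}$$
In particular, for an absolute constant $K_0$ and all $h$,
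$$\Delta(h)\le\Gamma\mu(h),\qquad\Gamma=K_0b^3\sqrt{\ell\log\ell}.\tag{12}$$
Moreover, at most $K\eta_b(h)^{-2}\log\ell$ indices have $e_i(h)>\ell^{-4}$.

*Proof.* Put $E_j=\sum_{t\le m}\sup_{\mathrm H(W)=h}\varepsilon_j(t)$. Lemma 6 gives the bound on $\Delta$.

By Part 2 of Lemma 8, the terms with $bt\le N$ sum to at most $K\sqrt{N\log N}$. Taking $N=\ell$ gives one bound in (10). For the other, take $N$ to be a large constant times $\eta^{-2}\log(2/\eta)$. By Part 1, the remaining terms sum to at most $K\eta^{-8}e^{-\kappa N\eta^2/2}\le K$.

For (11), use (8) when $t\le28\log b$ and Part 3 otherwise. Inequality (12) follows from (11) if $\mu\le1/(32b^2)$, and from (10) if not. Finally, by Part 1, $\varepsilon_j(t)>\ell^{-4}$ requires $t\le K(\log\ell)/(b\,\eta_b(h)^2)$. Summing over $j$ and using Lemma 6 gives the last claim. ∎

## IV. Upper Bounds on the Gaps

Away from the thresholds, $\Delta(h)$ is bounded independently of $m$. We now show that this small error survives infinitely many levels of polarization.

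Let each $M_k$ have size $\ell$ and be a direct sum of kernels $M_{b,m}$, possibly just one. The synthetic channels of a direct sum are those of its summands. So $\tau_i$ and $e_i$ remain defined, and we write $\Delta_k=\sum_ie_i$ at level $k$.

Define the *upper process* along a random path by
$$h_0=1-c,\qquad h_{k+1}=\sup\{\mathrm H(W^{(s_k)}):\mathrm H(W)=h_k\}.$$
Define the *lower process* with an infimum instead. Both satisfy $|h_{k+1}-\tau_{s_k}(h_k)|\le e_{s_k}(h_k)$. For either process, started from $h$ at level $k$, put
$$V_k(h)=\sum_{r\ge k}\mathbb E\,\Delta_r(h_r).$$
All estimates below apply to both processes.

**Lemma 10.** Suppose that $\Delta_k(h)\le\ell\mu(h)/100$ for all $k$ and $h$. Then
$$\mathbb E\big[\sqrt{\mu(h_{k+1})}\mid h_k\big]\le\tfrac56\sqrt{\mu(h_k)}.\tag{13}$$
The kernels are polarizing, and $\operatorname{gap}(\mathbf M,c)$ is at most the larger of the two values of $V_0(1-c)/\ell$.

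*Proof.* If $h_k=h$ and $s_k=i$, then $\sqrt{\mu(h_{k+1})}\le\sqrt{\mu(\tau_i(h))}+\sqrt{e_i(h)}$. In a summand $M_{b,m}$, at most a fraction $1/b$ of the indices have $\tau_i(h)\notin\{0,1\}$. For these, $\mu(\tau_i(h))$ is the distance from $bh$ to $\mathbb Z$, which is at most $b\mu(h)$. So the first term averages to at most $\sqrt{\mu(h)/2}$. The second averages to at most $\sqrt{\Delta_k(h)/\ell}\le\sqrt{\mu(h)}/10$. This proves (13) for every starting value $h$. A non-polarizing kernel leaves $h$ unchanged, so (13) rules it out.

By induction, the upper process satisfies $\mathrm H(W^s)\le h_n$ for every $W$ of capacity $c$. Indeed, a channel of entropy at most $h_k$ can be degraded to one of entropy exactly $h_k$. In the same way, the lower process is a lower bound on $\mathrm H(W^s)$. The $\tau_i(h)$ average to $h$, so $|\mathbb Eh_n-h_0|\le V_0(h_0)/\ell$ for all $n$. Lemma 1 gives the claim. ∎

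The next lemma bounds the gap in terms of the expansion of $1-c$ in a mixed base.

**Lemma 11.** Let $b_0,b_1,\ldots\in\{2,\dots,b\}$ divide $\ell$, and let $M_k=M_{b_k,\ell/b_k}$. Suppose that $\Gamma=K_0b^3\sqrt{\ell\log\ell}\le\ell/100$. Put
$$y_0=1-c,\quad y_{k+1}=b_ky_k\bmod1,\quad B_k=b_0\cdots b_{k-1},\quad\eta_k=\eta_{b_k}(y_k),$$
with $B_0=1$. Then the kernels are polarizing and
$$\operatorname{gap}(\mathbf M,c)\le\frac{Kb^3}\ell\sum_{k:\,B_k<\ell}\frac{\log(2/\eta_k)}{B_k\eta_k}.\tag{14}$$

*Proof.* By (12), Lemma 10 applies. Summing (13) and using $\mu\le\sqrt\mu$ gives
$$V_k(h)\le6\Gamma\sqrt{\mu(h)}\le\ell.\tag{15}$$
Let $v_k$ be the supremum of $V_k(h)$ over $h\in[0,1]$ with $|h-y_k|\le(B_k-1)\ell^{-4}$. We claim that, if $B_k<\ell$,
$$v_k\le Kb^3\,\frac{\log(2/\eta_k)}{\eta_k}+\frac{v_{k+1}}{b_k}.\tag{16}$$
For $\eta_k\le1/\ell$ this follows from (15).

Otherwise, take $h$ in the range defining $v_k$. Then $\eta_{b_k}(h)\ge\eta_k/2$, and $h$ and $y_k$ lie in the same interval $[(j-1)/b_k,j/b_k]$. The number $V_k(h)$ is $\Delta_k(h)$ plus the average of $V_{k+1}(h_{k+1})$ over the indices. By (10), $\Delta_k(h)\le Kb\,\eta_k^{-1}\log(2/\eta_k)$. We split the indices into three classes.

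- *Indices in entry $j$ with $e_i\le\ell^{-4}$.* Here $\tau_i(h)=b_kh-(j-1)$, so $|h_{k+1}-y_{k+1}|\le(B_{k+1}-1)\ell^{-4}$. They contribute at most $v_{k+1}/b_k$.
- *Other indices with $e_i\le\ell^{-4}$.* Here $\tau_i(h)\in\{0,1\}$, so $\mu(h_{k+1})\le\ell^{-4}$. By (15) they contribute at most $1$.
- *Indices with $e_i>\ell^{-4}$.* By Corollary 9 and (15), they contribute at most $6\Gamma\min\{1,K(\log\ell)/(\ell\eta_k^2)\}$.

If $\eta_k\ge\ell^{-1/4}$, the last quantity is at most $Kb^3\eta_k^{-1}\ell^{-1/4}\log^{3/2}\ell\le Kb^3\eta_k^{-1}$. If $\eta_k<\ell^{-1/4}$, the inequality $\min\{1,x\}\le\sqrt x$ bounds it by $Kb^3\eta_k^{-1}\log\ell\le Kb^3\eta_k^{-1}\log(2/\eta_k)$. This proves (16).

Iterate (16) up to the first $k$ with $B_k\ge\ell$. By (15) the remainder $v_k/B_k$ is at most $1$, and it is absorbed by the term $k=0$. ∎

**Theorem 12.** For every sufficiently large $\ell$ there are polarizing kernels $M'$ and $M''$, of size at most $\ell$, with the following properties.

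1. For every $c\in(0,1)$, some sequence $\mathbf M$ with terms in $\{M',M''\}$ has $\operatorname{gap}(\mathbf M,c)\le K/\ell$.
2. For almost every $c\in(0,1)$, $\operatorname{gap}(M',c)\le K(c)/\ell$. For every rational $c\in(0,1)$, this bound holds for $M'$ or for $M''$. Neither $K(c)$ nor the exceptional null set depends on $\ell$.

In addition:

3. For every $c\in(0,1)$, some polarizing kernel $M$ of size at most $\ell$ has $\operatorname{gap}(M,c)\le K(\log\ell)^8/\ell$.

*Proof.* For Parts 1 and 2, round $\ell$ down to a multiple of 6, and take $M'=M_{2,\ell/2}$ and $M''=M_{3,\ell/3}$. Lemma 11 applies for large $\ell$.

*Part 1.* Choose $b_k=2$ if $|y_k-1/2|\ge1/12$, and $b_k=3$ otherwise. Then $\eta_k\ge1/12$ and $B_k\ge2^k$. So the sum in (14) is bounded by an absolute constant.

*Part 2.* Let all $b_k=2$. If $c$ is uniform on $(0,1)$, so is each $y_k$. By the Borel–Cantelli lemma, almost every $c$ has $\eta_k>0$ for all $k$ and $\eta_k\ge k^{-2}$ for all large $k$. The sum in (14) then converges even when taken over all $k$.

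For rational $c$, choose $b\in\{2,3\}$ so that the reduced denominator of $c$ is not a power of $b$, and let all $b_k=b$. The $y_k$ take finitely many values and never equal a threshold. Hence $\inf_k\eta_k>0$, and the sum again converges.

*Part 3.* Call a reduced fraction $p/q$ *close* if $q\le\ell^2$ and $|y_0-p/q|<1/(4q^2)$. Two distinct close fractions with $q\le q'$ satisfy $1/(qq')<1/(2q^2)$, so $q'>2q$. There are thus at most $2\log\ell+1$ close fractions. Among the first $\lfloor2\log\ell\rfloor+2$ primes, pick $b$ such that no close fraction has a positive power of $b$ as its denominator. Chebyshev's estimates give $b\le K\log\ell\log\log\ell$.

Use $M_{b,\lfloor\ell/b\rfloor}$ at every level. Lemma 11 applies for large $\ell$. If $b^k<\ell$, then $\eta_k=b^k|y_0-p/b^{k+1}|$ for an integer $p$ not divisible by $b$. This fraction is not close, so $\eta_k\ge1/(4b^{k+2})$. The sum in (14) has at most $1+\log\ell$ terms, each at most $Kb^2\log\ell$. The gap is therefore at most $Kb^5(\log\ell)^2/\ell\le K(\log\ell)^8/\ell$. ∎

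Theorems 5 and 12 give the order $\Theta(1/\ell)$ stated in the introduction. To treat all capacities with one kernel, we spread the thresholds.

**Theorem 13.** For every sufficiently large $\ell$ there is a polarizing kernel $M$ of size at most $\ell$ with
$$\sup_{0<c<1}\operatorname{gap}(M,c)\le K\ell^{-3/5}\log^3\ell.$$

*Proof.* Let $L=\ell^{1/5}$, and let $P$ be the number of primes in $(L,2L]$. By Chebyshev's estimates, $P=\Theta(L/\log L)$. Let $M$ be the direct sum of the kernels $M_{b,\lfloor\ell/(Pb)\rfloor}$ over these primes $b$. Its size $\ell'$ lies in $[\ell/2,\ell]$.

The summands have at most $4L^2$ thresholds altogether, and any two are at least $1/(4L^2)$ apart. Apply the second bound in (10) to the nearest threshold on each side of $h$, and the first bound to all others. For every $h$ this gives
$$\Delta(h)\le K\sqrt{\frac\ell P\log\ell}+K\sum_{1\le r\le4L^2}\frac{L^2\log\ell}r\le\bar\Delta:=K\ell^{2/5}\log^2\ell.$$
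If $\mu\ge1/(128L^2)$, then $\Delta(h)\le K\ell^{4/5}(\log\ell)^2\mu$. For smaller $\mu$, (11) gives $\Delta(h)\le KPL^2(\log L)\mu\le K\ell^{3/5}\mu$. Thus $\Delta(h)\le\ell'\mu/100$ for large $\ell$, and Lemma 10 applies.

By (13), $\mathbb E\Delta(h_k)\le\min\{\bar\Delta,\ell(5/6)^k\}$. Summing over $k$ gives $V_0\le K\bar\Delta\log\ell$, which proves the theorem. ∎

For a fixed kernel, the information sets constructed in the Appendix grow with $c$. Indeed, every channel of capacity $c'>c$ is an upgraded version of one of capacity $c$. So in Theorem 13 a single ordering of the indices serves all rates and all BMS channels.

## V. Random Kernels

We finally show that typical kernels do not attain the bounds of Section IV.

**Theorem 14.** For every $c\in(0,1)$ there is an $a'(c)>0$ with the following property. With probability tending to one as $\ell\to\infty$, a uniformly random kernel of size $\ell$ is polarizing, and every sequence that starts with it has $\min\{d^{\rm gap},u^{\rm gap}\}\ge a'(c)/\sqrt\ell$.

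*Proof.* We bound $g_k$ from below for $k=\lfloor h\ell\rfloor$, where $h=1-c$.

On the BSC, let $\iota$ be minus the logarithm of the posterior probability of $X$. Bound $H(U^k\mid Y)$ by the cross-entropy with the equal mixture of the posterior of $U^k$ and the uniform law. This gives $H(U^k\mid Y)\le1+\mathbb E\min\{\iota,k\}$. So for every kernel,
$$H(X\mid U^k,Y_{\rm BSC})\ge\mathbb E(\iota-k)^+-1.$$

On the BEC, fix a pattern of $N$ erasures. The conditional entropy is the dimension of the subcode of $\mathcal C_k$ supported on the erasures, and it is at least $(N-k)^+$. Averaged over kernels, this subcode has at most $1+2^{N-k}$ words. Its mean dimension is thus at most $(N-k)^++1$. By Markov's inequality, with probability at least $1-\ell^{-1/4}$,
$$H(X\mid U^k,Y_{\rm BEC})\le\mathbb E(N-k)^++\ell^{1/4}.$$

Both $\iota$ and $N$ are sums of $\ell$ i.i.d. bounded terms of mean $h$. Let $v_{\rm bsc}$ and $v_{\rm bec}=h-h^2$ be the variances of these terms. On the event above, the central limit theorem gives
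$$g_k\ge\big(\sqrt{v_{\rm bsc}}-\sqrt{v_{\rm bec}}-o(1)\big)\sqrt{\ell/(2\pi)}.$$
Let $\epsilon<1/2$ be the crossover probability, and put $x=-\log\epsilon$ and $y=-\log(1-\epsilon)$. Then
$$v_{\rm bsc}-v_{\rm bec}=\epsilon x(x-1)-(1-\epsilon)y(1-y).$$
We have $x-1>1-y>0$ because $4\epsilon(1-\epsilon)<1$. Also $\epsilon x>(1-\epsilon)y$, since the difference is strictly concave on $[0,1/2]$ and vanishes at both ends. Hence $v_{\rm bsc}>v_{\rm bec}$. A non-polarizing kernel has $g_k=0$, so the kernel is polarizing on this event for large $\ell$, and (3) finishes the proof. ∎

## VI. Conclusion and Open Problems

Polarizing a channel family with binary linear kernels of bounded size never closes the gaps of its least degraded and least upgraded channels. With kernels of size at most $\ell$, chosen level by level, the smallest possible gaps for $\{\mathrm{BMS}(c)\}$ have order exactly $1/\ell$.

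Three questions remain. We do not know whether a single kernel can achieve $O(1/\ell)$ at every capacity, since outside the cases of Theorem 12, Part 2, our bounds differ by a polylogarithmic factor. For one kernel serving all capacities uniformly, the optimal exponent lies between $3/5$ and $1$. Finally, it would be useful to have an explicit matrix $A$ with the properties of Lemma 7.

## Appendix

### A. Proof of Lemma 1

Conservation of capacity shows that $\underline I_n$ is a bounded supermartingale and $\overline I_n$ is a bounded submartingale. Both converge almost surely and in $L^1$, and their means are monotone.

At the index $k_0$ of a polarizing kernel, $|D|$ is a product of $w_0\ge2$ independent copies of the original $|D|$. By (2) and Jensen's inequality, $\mathbb ED^2\le1-\mathrm H(W)^2$. With $x=\mathrm C(W)$, it follows from (1) that
$$\mathrm C(W^{(k_0)})=\sum_r\gamma_r(\mathbb ED^{2r})^{w_0}\le x\,\mathbb ED^2\le x-x(1-x)^2.$$
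The last expression increases on $[0,1]$. So for $I_n=\underline I_n$ and for $I_n=\overline I_n$,
$$\mathbb E|I_{n+1}-I_n|\ge\ell^{-1}\,\mathbb E[I_n(1-I_n)^2].$$
Both limits therefore lie in $\{0,1\}$.

The comparisons with the BSC and the BEC in Section I-A give
$$1-\mathsf h(\underline I_n)\le\mathrm C^*(s)\le\underline I_n,\qquad\overline I_n\le\mathrm C_*(s)\le\min\big\{1,(2\overline I_n)^{1/2}\big\}.$$
Hence $\mathrm C^*(s)$ has the same limit as $\underline I_n$, and $\mathrm C_*(s)$ has the same limit as $\overline I_n$. Bounded convergence proves the first assertion.

For the operational statement, break decoding ties with a fair coin. An SC block error occurs exactly when some genie-aided decision on an information index is wrong. By symmetry, the probabilities of these events do not depend on the frozen values [2]. Suppose a code of depth $n$ and rate $R$ has block error probability at most $P_B\le1/2$ on the whole family. Fano's inequality gives $\underline I_n\ge1-h_2(P_B)$ at every information index. Thus $R\,(1-h_2(P_B))\le\mathbb E\underline I_n$, and no rate above $c-d^{\rm gap}$ is achievable.

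Conversely, let $Z_n=\sup_{\mathrm C(W)=c}\mathfrak B(W^s)$. By (2), $Z_n\to0$ on an event of probability $c-d^{\rm gap}$. By [4], $\mathfrak B(W^{(i)})\le2^\ell\,\mathfrak B(W)^{d_i}$, where $d_i\ge1$ is the least weight in $\mathcal C_{i-1}\setminus\mathcal C_i$. A polarizing kernel has some $d_i\ge2$, since otherwise downward induction shows that every $\mathcal C_k$ is spanned by unit vectors.

So $Z_{n+1}\le2^\ell Z_n$ always, and $Z_{n+1}\le2^\ell Z_n^2$ on a set of levels that almost surely has lower density at least $1/\ell$. On the event $Z_n\to0$, it follows that $n^{-1}\log Z_n\to-\infty$ almost surely. The information set $\{s:Z_n\le\ell^{-2n}\}$ therefore has asymptotic rate at least $c-d^{\rm gap}$. By the union bound, its block error probability is at most $\ell^{-n}$ on every channel of the family. ∎

## References

[1] W. Liu, S. H. Hassani, and R. Urbanke, "The least degraded and the least upgraded channel with respect to a channel family," arXiv:1304.5150, 2013.

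[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inform. Theory*, vol. 55, pp. 3051–3073, 2009.

[3] S. H. Hassani, S. B. Korada, and R. Urbanke, "The compound capacity of polar codes," in *Proc. Allerton Conf.*, 2009, arXiv:0907.3291.

[4] S. B. Korada, E. Şaşoğlu, and R. Urbanke, "Polar codes: Characterization of exponent, bounds, and constructions," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[5] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495, 2013.

[6] S. H. Hassani and R. Urbanke, "Universal polar codes," arXiv:1307.7223, 2013.

[7] A. Fazeli, S. H. Hassani, M. Mondelli, and A. Vardy, "Binary linear codes with optimal scaling: Polar codes with large kernels," arXiv:1711.01339, 2017.

[8] V. Guruswami, A. Riazanov, and M. Ye, "Arıkan meets Shannon: Polar codes with near-optimal convergence to channel capacity," arXiv:1911.03858, 2019.

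[9] H.-P. Wang and V. Guruswami, "How many matrices should I prepare to polarize channels optimally fast?" arXiv:2405.16360, 2024.

[10] R. T. Sukhavasi and B. Hassibi, "Linear error correcting codes with anytime reliability," arXiv:1102.3526, 2011.

[11] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

[12] E. Şaşoğlu, *Polar Coding Theorems for Discrete Systems*, Ph.D. thesis, EPFL, 2011.

[13] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[14] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
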